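# The Time–Space Cost of Statistical Accuracy in Class-Balanced Pairwise Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The AdaDSG algorithm of Gu, Huo, and Huang is designed to reach the statistical accuracy of $n$ samples with $O(n)$ pair gradients and small space. We determine how far such a guarantee extends to class-balanced objectives, which give same-class and different-class pairs equal total weight. We consider smooth convex losses of a linear score on a bounded domain, at most $n$ classes, and a read-only training set accessed through pair queries.

For $K\ge2$ equally likely classes the statistical accuracy is $\Theta(1/\sqrt n)$. We prove that reaching it with $S$ bits of memory takes $\Omega(n+n\sqrt{K/S})$ queries in the worst case, even with adaptive random access. More generally, for every class distribution $\pi$ with $\|\pi\|_2^2\le1/2$, the bound holds at the statistical accuracy of $\pi$, with $K$ replaced by $(\|\pi\|_2/\|\pi\|_3)^6$. For $S\ge C\log^4n$, a stochastic gradient algorithm based on Pollard's rho method matches the bound up to polylogarithmic factors, without a random oracle. Algorithms that choose pairs independently of the data, including AdaDSG, need $\Omega(nK)$ queries for equally likely classes.

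## Introduction

In metric learning and two-stage multiple kernel learning, the loss on a pair $(x,y),(x',y')$ rewards similarity when $y=y'$ and dissimilarity otherwise. With $K$ equally likely classes, only a $1/K$ fraction of the pairs have $y=y'$. It is therefore common to balance the two kinds of pairs, as Kumar et al. (2012) do. The expected risk becomes
$$\mathbb E[\ell\mid y=y']+\mathbb E[\ell\mid y\ne y'].$$

Gu, Huo, and Huang (2019) proposed AdaDSG for general pairwise problems, including these two. It runs doubly stochastic gradient descent (DSGD) on growing prefixes of the training set. They report $O(d)$ space for a $d$-dimensional model, and $O(n)$ iterations to reach the statistical accuracy $O(1/\sqrt n)$. The hidden constant depends on the second moment of the pair gradient.

Balancing makes that second moment of order $K$. Yet, as we show, the statistical accuracy remains $\Theta(1/\sqrt n)$ for all $K\le n$. One could hope that a better choice of pairs restores linear cost in small space. We prove that it cannot, and we find the optimal cost up to logarithms (Table 1). For $K=n$ and suitable polylogarithmic memory, the optimum is $\widetilde\Theta(n^{3/2})$, whereas AdaDSG needs $\Omega(n^2)$.

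**Table 1:** Worst-case pair queries for accuracy $O(1/\sqrt n)$ with $2\le K\le n$ equally likely classes and $S$ bits for selecting pairs.

| Selection of pairs | Examples | Queries | Result |
|---|---|---|---|
| Independent of the data | DSGD, AdaDSG, reservoir buffers | $\Omega(nK)$ | Theorem 3(a) |
| One uniform index, one chosen index | Buffers indexed by label | $\Omega(nK/S)$ | Theorem 3(b) |
| Unrestricted | Any algorithm | $\Omega(n+n\sqrt{K/S})$ | Theorem 2 |
| Collision search, $S\ge C\log^4 n$ | Algorithm 1 | $\widetilde O(n+n\sqrt{K/S})$ | Theorem 4 |

**Contributions.** In the model defined below, we prove three results.

1. We give a time–space lower bound for each class distribution $\pi$. Linear cost requires $\Omega((\|\pi\|_2/\|\pi\|_3)^6)$ bits, already for choosing between a linear and a quadratic kernel.
2. We give an algorithm that matches this bound up to polylogarithmic factors. It finds all same-class pairs of a minibatch that is too large to store.
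3. We show that, for equally likely classes, uniform sampling of even one index forfeits the square-root saving.

**Organization.** After reviewing related work, we define the problem and find its statistical accuracy. We then state the lower bounds and present the algorithm. The proofs are in the Appendix.

## Related Work

### Pairwise Learning and Adaptive Sample Size

Adaptive sample size methods reach statistical accuracy at linear cost for univariate losses (Daneshmand, Lucchi, and Hofmann 2016; Mokhtari and Ribeiro 2017). For pairwise losses, Kar et al. (2013) analyzed finite buffers, and Yang et al. (2021) obtained the rate $1/\sqrt n$ with a buffer of size one. These pairwise guarantees scale with a bound on the gradient, which grows with $K$ after balancing.

Clémençon, Colin, and Bellet (2016) and Davy, Clémençon, and Laclau (2026) study the subsampling of pairs. Hieu and Ledent (2026) study generalization with very many classes. Our concern is the memory needed to find the pairs.

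Cesa-Bianchi, Mansour, and Shamir (2015) used block-structured kernels to bound the number of kernel evaluations from below. Our hard instance also has blocks, but the labels reveal them.

### Collision Search in Small Space

A same-class pair is a collision of labels. Building on Pollard (1975), van Oorschot and Wiener (1999) find $k$ collisions of a random function on $[N]$ in time $\widetilde O(k\sqrt{N/S})$ for $S\le k$. Dinur (2020) proved this optimal, using the block method of Borodin and Cook (1982). Our Lemma 3 adapts that argument to arbitrary label distributions, and the square-root tradeoff originates in these works.

Beame, Clifford, and Machmouchi (2013) applied such walks to arrays, using a random oracle. Chen et al. (2022) and Lyu and Zhu (2023) removed the oracle. Their guarantees bound from below the chance of finding a given collision. Our gradient estimates need a nearly uniform law on pairs, which we obtain from the randomness of the training set itself.

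The new parts here are the reduction from learning, the tight dependence on $\pi$, the separation in Theorem 3(b), and the matching learning algorithm.

## Class-Balanced Pairwise Learning Problem

Let $z_i=(x_i,y_i)$, $i\le n$, be i.i.d. with labels in $[n]$ and class distribution $\pi$, where $n\ge8$. Define
$$\rho=\sum_k\pi_k^2,\qquad \tau=\frac{\sum_k\pi_k^3}{\rho^2},\qquad V_n=\sqrt{\frac{\tau}{n}},\qquad S^*=\frac1{\rho\tau^2}=\left(\frac{\|\pi\|_2}{\|\pi\|_3}\right)^6.$$
We assume $\rho\le1/2$ throughout. Cauchy–Schwarz and $\|\pi\|_3\le\|\pi\|_2$ give
$$\rho\ge 1/n,\qquad 1\le\tau\le\rho^{-1/2},\qquad V_n\le n^{-1/4}. \tag{1}$$
For $K$ equally likely classes, $\rho=1/K$, $\tau=1$ and $S^*=K$. The letters $c,C$ denote positive absolute constants, and $\widetilde O$ hides powers of $\log n$.

Let $\omega(z,z')=1/\rho$ if $y=y'$, and $\omega(z,z')=1/(1-\rho)$ otherwise. The expected, empirical and regularized risks are
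$$\mathcal L(w)=\mathbb E\,\omega(z,z')\ell(w;z,z'),\qquad \mathcal L_n(w)=\frac{\sum_{i\ne j}\omega(z_i,z_j)\ell(w;z_i,z_j)}{n(n-1)},$$
$$R_n(w)=\mathcal L_n(w)+\frac{V_n}2\|w\|^2.$$

**Assumption 1 (Smooth convex loss).** The domain $\mathcal W$ is a closed convex subset of the unit ball of $\mathbb R^d$, and $\ell(w;z,z')=\phi_{z,z'}(\langle w,\psi(z,z')\rangle)$ with $\|\psi\|\le1$. On $[-1,1]$, each $\phi$ is convex, $|\phi|\le2$, $|\phi'|\le1$, and $\phi'$ is 1-Lipschitz.

After rescaling, this covers Mahalanobis metric learning and multiple kernel learning with bounded features and logistic or square loss.

**Definition 1 (Algorithms).** A *query* $(i,j)$, $i\ne j$, returns $y_i$, $y_j$ and the whole function $\ell(\cdot\,;z_i,z_j)$. An algorithm with $S\ge1$ bits has at most $2^S$ states between queries and makes $T$ queries.

- Each query is a function of the state, the step number and a freely readable random string.
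- The next state is a function of these and the answer.
- The output $\hat w\in\mathcal W$ is any function of the random string and the entire transcript.

The algorithm may know $\pi$ and $\ell$. It is *$A$-accurate* if $\mathbb E\mathcal L(\hat w)-\min_{\mathcal W}\mathcal L\le AV_n$ for every data distribution with class marginal $\pi$.

Only the memory that selects pairs is charged. In particular, the model includes every pair-gradient method whose total working memory is $S$ bits. The training set cannot be reordered, and features are seen only through queries.

## Statistical Accuracy in Class-Balanced Problems

**Theorem 1.** *Under Assumption 1, $\mathbb E\sup_{\mathcal W}|\mathcal L_N-\mathcal L|\le CV_n$ for $n/4\le N\le n$, where $\mathcal L_N$ uses the first $N$ samples.*

**Remark 1.** For any output $\hat w$, the expected suboptimalities in $\mathcal L$ and in $R_n$ therefore differ by $O(V_n)$. Our results thus also apply to the criterion $\mathbb E[R_n(\hat w)-\min_{\mathcal W} R_n]=O(V_n)$, the kind used for AdaDSG. Theorem 2 shows that $V_n$ is the minimax rate for each $\pi$.

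## Lower Bounds

The hard problem is two-stage multiple kernel learning with $d=2$. Features are unit vectors, $\mathcal W=\{w\ge0:w_1+w_2=1\}$, and
$$\ell(w;z,z')=\Big(1-\chi\big(\tfrac{w_1}2\langle x,x'\rangle+\tfrac{w_2}8\langle x,x'\rangle^2\big)\Big)_+, \tag{2}$$
where $\chi=1$ if $y=y'$ and $\chi=-1$ otherwise. The hinge is linear on this range, so Assumption 1 holds.

**Theorem 2.** *For the loss (2), every $\pi$ as above and $0<A\le n^{1/6}/64$, an $A$-accurate algorithm with $S$ bits satisfies*
$$T\ge \frac{cn}{A^2}\left(1+\sqrt{\frac{S^*}{S}}\right).$$
*No algorithm is $\frac1{64}$-accurate, whatever its resources.*

**Remark 2.** The regularized components of this problem are smooth and strongly convex on $\mathcal W$, and their gradients have second moment $\Theta(1/\rho)$. Theorem 2 is therefore consistent with the bound of Gu, Huo, and Huang, whose constant depends on that moment. It shows that no small-space algorithm in our model can remove this dependence.

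Call an algorithm *singly stochastic* if there are sample sizes $m_t$, fixed in advance, such that query $t$ is formed as follows. The first index $i$ is drawn uniformly from $[m_t]$, independently of the data, the past and the random string. The algorithm sees $(i,y_i)$ and then chooses any $j\in[m_t]\setminus\{i\}$.

**Theorem 3.** *Consider an $A$-accurate algorithm for the loss (2), with $1\le A\le n^{1/6}/64$.*

*(a) If its queried pairs are independent of the training set, then $T\ge cn/(A^2\rho\tau)$, regardless of memory.*

*(b) If it is singly stochastic with $S$ bits and $\pi$ is uniform on $K$ classes, then $T\ge cnK/(A^4S)$.*

Part (a) covers AdaDSG with any step sizes and any sample size schedule fixed in advance.

## Collision-Based Stochastic Gradient Algorithm

### ColSG Algorithm

Let $N$ be the power of two in $(n/4,n/2]$, let $L=\lceil\log_2n\rceil$, and let $J=216L^3$. We assume $n\ge J$, since the guarantee is trivial for bounded $n$. For an integer $1\le s\le1/\rho$, set
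$$q=\lceil\sqrt{s/\rho}\,\rceil,\quad \sigma^2=\frac\tau q+\frac1{\rho q^2},\quad m=\Big\lceil\frac8{\sigma^2}\Big\rceil,\quad B=\Big\lceil\frac1{mV_n^2}\Big\rceil,\quad r=60Js.$$
By (1), $\sigma^2\le2$, so $m\ge4$ and $m\sigma^2\le10$.

We train on the first $N$ samples. Write $\ell_{ij}=\ell(\cdot\,;z_i,z_j)$ for $i\neq j$, and set $\ell_{ii}=0$. The *key* of sample $i$ is $\kappa(i)=\lceil y_i/J\rceil$.

**Hash functions from unused labels.** Split the remaining samples into groups of $3L$ disjoint pairs. Each group defines one bit, namely whether $y<y'$ in its first pair with $y\ne y'$ (von Neumann 1951). The bit is undefined if there is no such pair.

Identify $[N]$ with $\{0,1\}^{\log_2N}$, and read these bits as tables of functions $H_0,\dots,H_{8L}$ from keys to $[N]$. This takes at most $54L^3\lceil n/J\rceil\le n/2$ samples. The tables are never stored. A seed $\zeta\in\{0,1\}^{8L}$ specifies
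$$h_\zeta=H_0\oplus\zeta_1H_1\oplus\dots\oplus\zeta_{8L}H_{8L},$$
which can be evaluated with $O(L^3)$ queries.

**The walk.** Given a function $h$, draw $i_1$ uniformly from $[N]$. Position $p$ is a *repeat* if $\kappa(i_p)$ occurred earlier. After a repeat, draw $i_{p+1}$ uniformly with fresh coins. Otherwise put $i_{p+1}=h(\kappa(i_p))$. The walk ends at position $q$.

**Algorithm 1 (ColSG).** Start from any $w=\tilde w_1\in\mathcal W$, with step size $\gamma=V_n$. For $b=1,\dots,B$:

1. Draw a fresh seed $\zeta$ and run the walk with $h_\zeta$, using Lemma 4 in the Appendix.
2. Let $\mathcal P_b$ be the set of ordered pairs of distinct positions with equal labels, represented by grouping those positions by label. Put $W_b=|\mathcal P_b|/(\rho q(q-1))$.
3. Repeat $m$ times. Let $(i,j)$ be the indices of a uniform element of $\mathcal P_b$, draw $(i',j')$ uniformly from $[N]^2$, and update
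$$g=W_b\nabla\ell_{ij}(w)+\frac{\mathbf 1[y_{i'}\ne y_{j'}]}{1-\rho}\nabla\ell_{i'j'}(w),\qquad w\leftarrow\Pi_{\mathcal W}\Big(w-\gamma g-\frac{w-\tilde w_b}m\Big).$$
The first term of $g$ is zero if $\mathcal P_b$ is empty.
4. Let $\tilde w_{b+1}$ be the mean of the $m$ points at which $g$ was computed.

Output the mean of $\tilde w_2,\dots,\tilde w_{B+1}$. If a required bit is undefined, or a walk has more than $r$ repeats, stop and output the current $w$.

The pull toward $\tilde w_b$ controls the dependence caused by reusing a batch. It is in the spirit of gradient sliding (Lan 2016).

### Complexity Analysis

**Theorem 4.** *Suppose Assumption 1 holds, $\rho$ and $\tau$ are known, and $S\ge C\log^4n$. For a suitable $s$, ColSG is $C$-accurate, uses $S$ bits, and makes*
$$T=\widetilde O\Big(n+n\sqrt{S^*/S}\Big)$$
*queries. Only $O(n/\tau)$ of them evaluate a gradient, and the others read labels. Besides the $S$ bits, the algorithm stores $O(1)$ vectors in $\mathbb R^d$. It needs only ordinary coin tosses.*

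**Remark 3 (Long-tailed classes).** Up to logarithms, $S^*$ is the memory at which linear cost becomes possible. Let $\pi_k\propto k^{-a}$ on a large number $K\le n$ of classes, with fixed $0\le a<1$. Then, up to logarithms,
$$S^*=\begin{cases}K,&a\le1/3,\\ K^{3-6a},&1/3<a<1/2,\\ 1,&a\ge1/2.\end{cases}$$
For $1/2<a<1$, ColSG has nearly linear cost with polylogarithmic memory, while AdaDSG needs $\Omega(nK^{1-a})$ queries by Theorem 3(a).

## Conclusion

For class-balanced pairwise learning in the pair-query model, statistical accuracy costs $\widetilde\Theta(n+n\sqrt{S^*/S})$ queries once $S\ge C\log^4 n$. Linear cost and small space are incompatible when $S^*$ is large, although uniform pair sampling can be improved by a polynomial factor.

The lower bounds do not cover algorithms that inspect raw features or sort the data in place. The case of more than $n$ classes remains open. Our logarithmic factors are large, and we make no claim about practical running time.

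## Appendix

### Proof of Theorem 1

**Lemma 1.** *Let $\xi_1,\xi_2,\dots$ be i.i.d. from any law $Q$, let $\omega\ge0$ be any bounded symmetric weight, and let $\ell$ satisfy Assumption 1. Put $\alpha=\mathbb E\,\omega(\xi_1,\xi_2)\omega(\xi_1,\xi_3)$ and $\beta=\mathbb E\,\omega(\xi_1,\xi_2)^2$. For $q\ge2$, let $U(w)$ be the average of $\omega(\xi_i,\xi_j)\ell(w;\xi_i,\xi_j)$ over distinct $i,j\le q$. Then*
$$\mathbb E\sup_w\|\nabla U(w)-\mathbb E\nabla U(w)\|^2+\sup_w\operatorname{Var}U(w)\le C\Big(\frac\alpha q+\frac\beta{q^2}\Big).$$

*Proof.* In the variance, only overlapping pairs contribute. Their covariance is at most $8\alpha$ if they share one index and at most $8\beta$ if they share two. This bounds the second term.

For the first term we use Maurer's (2016) inequality. If $|h_i(\theta)-h_i(\theta')|\le\|f_i(\theta)-f_i(\theta')\|$ on a countable set, with $f_i$ vector-valued, then for independent uniform signs
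$$\mathbb E\sup_\theta\sum_i\epsilon_ih_i(\theta)\le\sqrt2\,\mathbb E\sup_\theta\sum_{i,k}\epsilon_{ik}f_{ik}(\theta).$$
Fix losses $\ell_i=\phi_i(\langle\cdot,\psi_i\rangle)$ and numbers $c_i\ge0$. Let $\theta=(w,v)$ range over a countable dense subset of $\mathcal W\times\{\|v\|\le1\}$, and take
$$h_i=c_i\phi_i'(\langle w,\psi_i\rangle)\langle v,\psi_i\rangle,\qquad f_i=\sqrt2c_i(\langle w,\psi_i\rangle,\langle v,\psi_i\rangle).$$
Then $Z=\sup_w\|\sum_i\epsilon_ic_i\nabla\ell_i(w)\|$ has mean at most $4(\sum c_i^2)^{1/2}$. Efron–Stein gives $\operatorname{Var}Z\le\sum c_i^2$. Hence $\mathbb EZ^2\le17\sum c_i^2$.

Write $\Phi_w(Q_1,Q_2)=\iint\omega\nabla\ell\,dQ_1dQ_2$. Fix a law $Q'$ and put $c(\xi)=\int\omega(\xi,\cdot)\,dQ'$. Then $\Phi_w(\delta_\xi,Q')$ is $c(\xi)$ times an average of gradients, with averaging weights independent of $w$. For an empirical law $\hat Q$ of $k$ draws from $Q$, symmetrization and Jensen's inequality therefore give
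$$\mathbb E\sup_w\|\Phi_w(\hat Q-Q,Q')\|^2\le68\,\mathbb Ec(\xi)^2/k. \tag{3}$$
The same holds with the arguments of $\Phi_w$ exchanged.

Finally, $\nabla U(w)$ is the average of $\Phi_w(\hat Q_1,\hat Q_2)$ over all splits of the sample into parts of sizes $\lfloor q/2\rfloor$ and $\lceil q/2\rceil$. By Jensen's inequality it suffices to treat one split. Write
$$\Phi_w(\hat Q_1,\hat Q_2)-\Phi_w(Q,Q)=\Phi_w(\hat Q_1-Q,\hat Q_2)+\Phi_w(Q,\hat Q_2-Q).$$
Apply (3) to both terms, conditioning on $\hat Q_2$ in the first. The averaged values of $c(\xi)^2$ are at most $\alpha+2\beta/q$ and $\alpha$, respectively. ∎

For the balancing weight, $\mathbb E[\omega\mid z]\le\pi_y/\rho+2$. Thus $\alpha\le2\tau+8\le10\tau$ and $\beta\le2/\rho\le2n$. With $q=N$, the bound of Lemma 1 is $O(V_n^2)$. For any fixed $w_0\in\mathcal W$,
$$\sup|\mathcal L_N-\mathcal L|\le|(\mathcal L_N-\mathcal L)(w_0)|+2\sup\|\nabla(\mathcal L_N-\mathcal L)\|.$$
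Taking expectations proves Theorem 1. ∎

### Proof of Theorem 2

**Lemma 2.** *Consider $q$ i.i.d. values with collision probability $p$. Let $\nu$ be the largest number of disjoint pairs of positions with equal values. Then $\mathbb E\nu\le pq^2/2$ and $\mathbb E2^\nu\le e^{pq^2/2}$. At most $3\nu$ positions carry a value that occurs more than once.*

*Proof.* The expected number of sets of $k$ disjoint equal pairs is at most $(pq^2/2)^k/k!$. Taking $k=1$ gives the first bound. There are at least $2^\nu$ such sets in total, so summing over $k\ge0$ gives the second. A value occurring $u\ge2$ times supplies $\lfloor u/2\rfloor\ge u/3$ disjoint pairs. ∎

Call a sample *exposed* if it belongs to a queried pair with equal labels. Let $X$ be the set of exposed samples.

**Lemma 3.** *Every algorithm with $S$ bits and $T$ queries satisfies $\mathbb E|X|\le78\,T\sqrt{\rho S}$.*

*Proof.* Fix the random string, and cut the run into blocks of at most $q=\lceil\sqrt{S/\rho}\rceil\le2\sqrt{S/\rho}$ queries.

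Fix a block and a state $\mu$, and run that block from $\mu$ on the i.i.d. training set. We do not condition on $\mu$ being reached. Answers depend only on accessed samples, so the labels in order of first access within this run are i.i.d. from $\pi$. Pad them with independent labels to length $2q$, and define $\nu_\mu$ as in Lemma 2. Then $\mathbb E2^{\nu_\mu}\le e^{8S}$, so
$$\mathbb E\max_\mu\nu_\mu\le\log_2(2^Se^{8S})\le13S.$$
Whichever state is actually reached, the block exposes at most $3\max_\mu\nu_\mu$ samples.

If $T\ge q$, there are at most $2T/q$ blocks, which gives the claim. If $T<q$, apply Lemma 2 to the run from the initial state to get $\mathbb E|X|\le6\rho T^2\le12T\sqrt{\rho S}$. ∎

**Two distributions.** Put $\varepsilon=AV_n$. Choose $\delta_k\in[0,1/4]$ with $\sum_k\pi_k^2\delta_k/\rho=16\varepsilon$. Under $P_\pm$, draw $y\sim\pi$ and set $x=ae_y\in\mathbb R^n$, where $a\in\{-1,1\}$ has conditional mean $1/2\pm\delta_y$.

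The loss (2) equals $1$ on different-class pairs and $1-w_1aa'/2-w_2/8$ on same-class pairs. Hence
$$\mathcal L_\pm(w)=\frac{15}8-\frac{w_1}2\Big(\theta_\pm-\frac14\Big),\qquad \theta_\pm=\sum_k\frac{\pi_k^2}\rho\Big(\frac12\pm\delta_k\Big)^2.$$
Since $\delta_k\le1/4$, we have $\pm(\theta_\pm-1/4)\ge12\varepsilon$. The excess risk is at least $6\varepsilon(1-w_1)$ under $P_+$ and at least $6\varepsilon w_1$ under $P_-$. Accuracy therefore forces $\mathbb E_+\hat w_1\ge5/6$ and $\mathbb E_-\hat w_1\le1/6$. By Pinsker's inequality, the two output laws have Kullback–Leibler divergence at least $8/9$.

Condition on all labels and all randomness of the algorithm, which have the same law under $P_\pm$. The transcript is then determined by the signs of the exposed samples, revealed in order of exposure. A newly exposed sample of class $k$ has a sign independent of those already revealed, equal to $1$ with probability $3/4\pm\delta_k/2$. The divergence of these two Bernoulli laws is at most $\delta_k^2/(3/16)\le6\delta_k^2$. The chain rule yields
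$$\mathbb E_+\sum_{i\in X}\delta_{y_i}^2\ge\frac17. \tag{4}$$

**The linear term.** Take $\delta_k=16\varepsilon\pi_k/(\tau\rho)$, which has the required weighted mean. By (1), $\|\pi\|_3\ge n^{-2/3}$, so
$$\delta_k^2=\frac{256A^2\pi_k^2}{n\|\pi\|_3^3}\le\frac{256A^2}{n\|\pi\|_3}\le\frac1{16}.$$
At most $\min(2T,n)$ samples are accessed, and their labels in order of first access are i.i.d. Also $\sum_k\pi_k\delta_k^2=256A^2/n$. Thus (4) gives
$$\min(2T,n)\ge\frac n{1792A^2}.$$
This proves the linear term and rules out $A=1/64$.

**The memory term.** Take $\delta_k=16\varepsilon$, which is at most $1/4$ by (1). Now (4) gives
$$\mathbb E_+|X|\ge\frac n{1792A^2\tau}. \tag{5}$$
Lemma 3 implies $T\ge cn/(A^2\tau\sqrt{\rho S})=(cn/A^2)\sqrt{S^*/S}$. ∎

### Proof of Theorem 3

Inequality (5) applies in both parts, because its proof conditions on all labels and all randomness.

(a) Each query has equal labels with probability $\rho$, so $\mathbb E|X|\le2\rho T$. Combine this with (5).

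(b) Fix the random string and a step with prefix size $m$. A state $\mu$ specifies a second index $j_\mu(i,k)\ne i$ for each first index $i$ and label $k$. Let $\Gamma_\mu$ count the $i\le m$ with $y_{j_\mu(i,y_i)}=y_i$. The step finds a same-class pair with probability at most $\mathbb E\max_\mu\Gamma_\mu/m$.

For $I\subseteq[m]$, let $\Gamma_{\mu,I}$ count only those $i$ with $i\in I$ and $j_\mu(i,y_i)\notin I$. For uniformly random $I$ we have $\Gamma_\mu=4\mathbb E_I\Gamma_{\mu,I}$.

Fix $\mu$ and $I$. Given the labels outside $I$, the variable $\Gamma_{\mu,I}$ is a sum of independent indicators with means $Z_i/K$, where
$$Z_i=\sum_{j\notin I}\mathbf 1[j_\mu(i,y_j)=j].$$
Each $Z_i$ is itself a sum of independent indicators of total mean at most one, so $\mathbb Ee^{Z_i}\le e^{e-1}$. Put $\lambda=\frac12\min(1,K/m)$, so that $e^\lambda-1\le K/m$. By convexity,
$$\mathbb Ee^{\lambda\Gamma_{\mu,I}}\le\mathbb E\exp\Big(\frac1m\sum_{i\in I}Z_i\Big)\le e^{e-1}.$$
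Consequently,
$$\mathbb E\max_\mu\Gamma_{\mu,I}\le\frac{S\ln2+e-1}{\lambda}\le5S\max(1,m/K).$$
The step therefore succeeds with probability at most $20S\max(1/m,1/K)$.

Let $m_0=n/(3584A^2)$. Steps with $m_t\le m_0$ expose at most $m_0$ samples in total. By (5) with $\tau=1$, the other steps must expose at least $m_0$ in expectation. Each exposes at most $CSA^2/K$ in expectation, since $K\le n$ and $A\ge1$. Hence $T\ge cnK/(A^4S)$. ∎

### Proof of Theorem 4

The next lemma is a fixed-length variant of parallel collision search.

**Lemma 4.** *(a) If $h$ is a uniformly random function, then $i_1,\dots,i_q$ are i.i.d. uniform on $[N]$.*

*(b) For any $h$, one can either detect more than $r$ repeats or list every position whose key occurs more than once, together with its index. This takes $O(rL)$ bits and $O((q+r)L)$ evaluations of $h$ and $\kappa$.*

*Proof.* (a) Each step uses either fresh coins or a previously unused entry of $h$.

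(b) Put $\Delta=\lceil q/r\rceil$ and $F=\kappa\circ h$. Cut the non-repeat positions into segments of at most $\Delta$ consecutive positions. For each segment, store its first position, first index, length and last key. Let $\Omega$ be the set of keys in the stored segments. These keys are all distinct.

To test whether $v\in\Omega$, iterate $F$ from $v$ for fewer than $\Delta$ steps, stopping at the first stored last key. If one is met, replay its segment and search for $v$. When $v\in\Omega$, the segment found is the one containing $v$. So the test is correct, costs $O(\Delta)$ evaluations, and locates the first occurrence of $v$.

Suppose the next position has key $v_0$, and put $v_j=F(v_{j-1})$. For $j<\Delta$, the condition
$$v_j\in\Omega\cup\{v_0,\dots,v_{j-1}\}$$
can be tested with $O(\Delta)$ evaluations. Once true it stays true, because $F(\Omega)\subseteq\Omega\cup\{v_0\}$. Binary search therefore finds the first repeat among the next $\Delta$ positions, truncated at $q$.

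If there is none, store a full segment and continue. Otherwise store the segment before the repeat, if it is nonempty, record the repeat and the first occurrence of its key, and draw a fresh index. After $O(q/\Delta+r)=O(r)$ rounds, the walk has ended or has more than $r$ repeats. ∎

**Cost.** We have $s\le q\le2n$ and $r=\widetilde O(q)$, so each walk costs $\widetilde O(q)$ queries. Moreover,
$$Bq\le q+\frac{q\sigma^2}{8V_n^2}\le3n+\frac n{\tau\sqrt{\rho s}},\qquad Bm\le V_n^{-2}+m=O(n/\tau).$$
The memory is $O(sL^4)$ bits. Taking $s=\min(\lfloor S/(CL^4)\rfloor,\lfloor1/\rho\rfloor)$ gives the stated costs, since $S^*\le1/\rho$.

**An ideal run.** Replace undefined bits by independent fair bits, and let the algorithm continue however many repeats occur. The tables are then uniform and independent of the first $N$ samples. The functions $h_\zeta$ are uniform and pairwise independent, because any two distinct vectors $(1,\zeta)$ are linearly independent over $\mathbb F_2$.

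Let $\omega^+=\mathbf 1[y=y']/\rho$, and let $\hat\rho$ be the fraction of $(i,j)\in[N]^2$ with $y_i=y_j$. Then $\hat\rho\le1/N+\rho U$, where $U$ averages $\omega^+$ over distinct pairs. We have $\mathbb EU=1$, and Lemma 1 with $\ell\equiv1$ gives $\operatorname{Var}U\le CV_n^2$. Since $1/N\le4\rho$,
$$\mathbb E(\hat\rho/\rho)^2\le C,\qquad \Pr(\hat\rho>6\rho)\le CV_n^2. \tag{6}$$

Each key merges at most $J$ labels. If $\hat\rho\le6\rho$, two uniform indices therefore share a key with probability at most $6J\rho$. By Lemmas 2 and 4(a), a walk then has more than $r$ repeats with probability at most $2^{-20Js}e^{12Js}\le n^{-2}$. Some bit is undefined with probability at most $n2^{-3L}\le n^{-2}$.

As $B\le n$, the real and ideal runs differ with probability $O(V_n^2)$. The excess risk always lies in $[0,4]$, so it suffices to analyze the ideal run.

**Batch errors.** Define
$$G=N^{-2}\sum_{i,j\le N}\omega(z_i,z_j)\ell_{ij}=(1-1/N)\mathcal L_N,$$
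and let $G^+$ be its same-class part. Put
$$D_b=G^+-\frac1{\rho q(q-1)}\sum_{(p,p')\in\mathcal P_b}\ell_{i_pi_{p'}},\qquad \Lambda_b=\sup_w\|\nabla D_b(w)\|.$$
Apply Lemma 1 to the uniform law on $[N]$ with weight $\omega^+$, as Lemma 4(a) permits. Averaged over the samples, its parameters satisfy
$$\mathbb E\alpha\le\frac{\tau\rho^2+3\rho/N+N^{-2}}{\rho^2}\le29\tau,\qquad \mathbb E\beta\le\frac5\rho.$$
Use the lemma once with the losses $\ell_{ij}$ and once with $\ell\equiv1$. Given the first $N$ samples, $W_b$ has mean $\hat\rho/\rho$. Together with (6), this gives
$$\mathbb E\Lambda_b^2\le C\sigma^2,\qquad \mathbb EW_b^2\le C. \tag{7}$$

Let $\mathcal F$ consist of the first $N$ samples and the tables. Given $\mathcal F$, the batches are i.i.d., and
$$\bar D:=\mathbb E[D_b\mid\mathcal F]=\sum_{i,j}\omega^+(z_i,z_j)(N^{-2}-f_{ij})\ell_{ij}.$$
Here $f_{ij}$ is the conditional expected fraction of ordered position pairs carrying the indices $(i,j)$. Given the samples, $f_{ij}$ is an average over seeds of $2^{8L}\ge n^8$ pairwise independent $[0,1]$-valued variables with mean $N^{-2}$. Thus $\mathbb E|f_{ij}-N^{-2}|\le n^{-4}$. Since $\omega^+\le n$ and $|\ell_{ij}|\le2$, we get $\mathbb E\sup|\bar D|\le1/n$.

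Let $u$ minimize $\mathcal L$. Given $\mathcal F$, the point $\tilde w_b$ is independent of batch $b$, so
$$\mathbb E[D_b(\tilde w_b)-D_b(u)]\le2/n. \tag{8}$$

**Descent.** Consider an update $w\to w^+$ in batch $b$. Expand the square, using nonexpansiveness of the projection and $2/m^2\le1/(2m)$:
$$\begin{aligned}2\gamma\langle g,w-u\rangle\le{}&\|w-u\|^2-\|w^+-u\|^2+\frac{\|\tilde w_b-u\|^2-\|w-u\|^2}m\\&-\frac{\|w-\tilde w_b\|^2}{2m}+2\gamma^2\|g\|^2.\end{aligned} \tag{9}$$
We have $\|g\|\le W_b+2$. Given $\mathcal F$, the batch and the past, the mean of $g$ is the gradient of the convex function $G-D_b$. The conditional mean of $\langle g,w-u\rangle$ is therefore at least
$$G(w)-G(u)-[D_b(\tilde w_b)-D_b(u)]-\Lambda_b\|w-\tilde w_b\|.$$
The last term is absorbed in (9), because
$$2\gamma\Lambda_b\|w-\tilde w_b\|\le\frac{\|w-\tilde w_b\|^2}{2m}+2m\gamma^2\Lambda_b^2.$$

Now sum over all $Bm$ updates. The first difference in (9) telescopes to at most $4$. By convexity, the second sums within batch $b$ to at most $\|\tilde w_b-u\|^2-\|\tilde w_{b+1}-u\|^2$, so it also telescopes to at most $4$. By (7), (8) and convexity of $G$,
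$$\mathbb E[G(\hat w)-G(u)]\le\frac4{\gamma Bm}+\frac2n+C\gamma(1+m\sigma^2)\le CV_n.$$
Since $G=(1-1/N)\mathcal L_N$, Theorem 1 gives $\mathbb E\mathcal L(\hat w)-\mathcal L(u)\le CV_n$. ∎

## References

Beame, P.; Clifford, R.; and Machmouchi, W. 2013. Element distinctness, frequency moments, and sliding windows. *FOCS*.

Borodin, A., and Cook, S. 1982. A time-space tradeoff for sorting on a general sequential model of computation. *SIAM J. Comput.* 11(2).

Cesa-Bianchi, N.; Mansour, Y.; and Shamir, O. 2015. On the complexity of learning with kernels. *COLT*.

Chen, L.; Jin, C.; Williams, R. R.; and Wu, H. 2022. Truly low-space element distinctness and subset sum via pseudorandom hash functions. *SODA*.

Clémençon, S.; Colin, I.; and Bellet, A. 2016. Scaling-up empirical risk minimization: Optimization of incomplete U-statistics. *JMLR* 17.

Daneshmand, H.; Lucchi, A.; and Hofmann, T. 2016. Starting small: Learning with adaptive sample sizes. *ICML*.

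Davy, L.; Clémençon, S.; and Laclau, C. 2026. Doing well with less! On sampling techniques for empirical pairwise loss estimation/minimization. arXiv:2606.02345.

Dinur, I. 2020. Tight time-space lower bounds for finding multiple collision pairs and their applications. *EUROCRYPT*.

Gu, B.; Huo, Z.; and Huang, H. 2019. Scalable and efficient pairwise learning to achieve statistical accuracy. *AAAI*.

Hieu, N. M., and Ledent, A. 2026. A refined generalization analysis for extreme multi-class supervised contrastive representation learning. arXiv:2605.07596.

Kar, P.; Sriperumbudur, B.; Jain, P.; and Karnick, H. 2013. On the generalization ability of online learning algorithms for pairwise loss functions. *ICML*.

Kumar, A.; Niculescu-Mizil, A.; Kavukcuoglu, K.; and Daumé, H. 2012. A binary classification framework for two-stage multiple kernel learning. *ICML*.

Lan, G. 2016. Gradient sliding for composite optimization. *Math. Program.* 159.

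Lyu, X., and Zhu, W. 2023. Time-space tradeoffs for element distinctness and set intersection via pseudorandomness. *SODA*.

Maurer, A. 2016. A vector-contraction inequality for Rademacher complexities. *ALT*.

Mokhtari, A., and Ribeiro, A. 2017. First-order adaptive sample size methods to reduce complexity of empirical risk minimization. *NeurIPS*.

Pollard, J. M. 1975. A Monte Carlo method for factorization. *BIT* 15.

van Oorschot, P. C., and Wiener, M. J. 1999. Parallel collision search with cryptanalytic applications. *J. Cryptology* 12(1).

von Neumann, J. 1951. Various techniques used in connection with random digits. *NBS Applied Mathematics Series* 12.

Yang, Z.; Lei, Y.; Wang, P.; Yang, T.; and Ying, Y. 2021. Simple stochastic and online gradient descent algorithms for pairwise learning. *NeurIPS*.
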